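# Contextures: Optimality from a Single Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

The central theorem of the contexture theory of Zhai et al. concerns the worst-case error of a linear probe on tasks that are compatible with a context. It gives the minimum of this error over all $d$-dimensional encoders, and shows that the top-$d$ singular functions of the expectation operator attain it. It also provides, for every encoder, a hard task of prescribed compatibility. We give a short proof of all three claims, on a wider range of compatibility levels. The hard task is a function orthogonal to the encoder, shifted along the top singular function. The theorem further claims that no other encoder is optimal. This claim is false, as we show with a context on eight inputs. The same shift yields the correct description of the minimizers, and determines exactly when the uniqueness claim holds.

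## 1 Introduction

An encoder is usually trained before its downstream task is known. In what sense, then, can one encoder be the best? Zhai, Yang, Tsai, Varıcı, Kolter and Ravikumar [ZYT+25] answer this question by pairing the input with a *context variable*, and scoring an encoder by its worst error on the tasks that are **compatible** with the context. Their main result, Theorem 16, makes four claims:

- **(a)** The best achievable score is an explicit number $\delta$, determined by two singular values and the compatibility level.
- **(b)** An encoder that spans the top-$d$ singular functions, or **learns the contexture**, achieves this score.
- **(c)** Every encoder has error at least $\delta$ on some task whose compatibility is exactly the given level.
- **(d)** Only encoders that learn the contexture achieve the best score.

In Section 3.1 we prove (a), (b) and (c) from one observation. For tasks of unit norm, compatibility is an upper bound on a quadratic form that ignores the top singular function $\mu_1$. We therefore take a suitable unit function $g$ orthogonal to the encoder, and form

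$$
f=\sqrt{\delta}\,g+t\mu_1 .
$$

The first term produces the error. The second term restores unit norm, and leaves the quadratic form unchanged.

Claim (d) cannot be proved, because it is false even when all singular values are distinct. Section 3.2 gives a counterexample, a necessary and sufficient condition for optimality, and the exact list of spectra for which (d) holds. Beyond the spectral theorem, which is needed to state the result, we use only a dimension count, the Cauchy–Schwarz inequality and the intermediate value theorem.

### 1.1 Related Work

The closest work is the proof in [ZYT+25, Appendix B.2]; see also the thesis [Zha25, Section 3.1]. We keep its upper bound, its choice of $g$, and its idea of seeking a hard task in the plane of $g$ and $\mu_1$. That proof builds two orthonormal frames of the plane, converts between them, and minimizes over their relative position. It then repeats the calculation in singular coordinates to obtain (c). The shift removes the frames, the minimization and the second calculation. It also removes the restriction $\delta\le 1/2$ from the lower bound, which was needed only for that minimization. Earlier minimax results for spectral representations, on other task classes, appear in [JHM23, Section 4] and [ZLR+24, Section 4].

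A second line of work is the theory of $n$-widths, where the dimension count goes back to Kolmogorov [Kol36]. Landau and Pollak [LP62] treated the analogous minimax problem for band-limited functions with prescribed energy in an interval; see also [Mel77]. As we recall it, their error formula has the same form as $\delta$. We claim no novelty for the formula, and have not compared our argument with theirs. Karlovitz [Kar76] showed that the optimal subspaces of an ellipsoid are generally not unique, and Floater, Manni, Sande and Speleers [FMSS21, Lemma 2] characterized them by a semidefinite inequality. Section 3.2 carries these two ideas over to compatible tasks.

## 2 Definitions and Examples

We use the setting of [ZYT+25]. A **context** is a joint distribution $P^+$ of an input $X$ and a context variable $A$, with marginals $P_{\mathcal X}$ and $P_{\mathcal A}$. Its **expectation operator** $T:L^2(P_{\mathcal A})\to L^2(P_{\mathcal X})$ is $(Th)(x)=\mathbb E[h(A)\mid X=x]$. Let $H$ be the space of mean-zero functions in $L^2(P_{\mathcal X})$, and write $\tilde f=f-\mathbb E[f]$. Fix an integer $d$ with $1\le d<\dim H$.

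As in [ZYT+25], $TT^*$ is assumed to be Hilbert–Schmidt. Hence $H$ has an orthonormal basis of **singular functions** $\mu_i$, with $TT^*\mu_i=s_i^2\mu_i$. We index them so that $s_1\ge\dots\ge s_{d+1}\ge s_i\ge0$ for all remaining $i$. Throughout, $u_i=\langle f,\mu_i\rangle$ denotes the $i$-th coefficient of $f$.

### 2.1 Encoders and Compatible Tasks

An **encoder** is a tuple $\Phi=[\phi_1,\dots,\phi_d]$ of functions in $L^2(P_{\mathcal X})$. Let $V=\operatorname{span}\{\tilde\phi_1,\dots,\tilde\phi_d\}\subset H$.

**Definition 1.** $\Phi$ **learns the contexture** if $V=\operatorname{span}\{\mu_1,\dots,\mu_d\}$ for some choice of the basis above.

We center the features because a linear probe has a bias term. This includes every encoder that satisfies the uncentered definition of [ZYT+25].

**Definition 2.** The **compatibility** of a non-constant $f$, and the class of **compatible tasks**, are

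$$
\rho(f,P^+)=\max_{h\ne0}\frac{\langle\tilde f,Th\rangle}{\|\tilde f\|\,\|h\|},
\qquad
\mathcal F_\epsilon=\{f\in H\setminus\{0\}:\rho(f,P^+)\ge1-\epsilon\}.
$$

**Definition 3.** The error of $\Phi$ on a task, and its **worst-case approximation error**, are

$$
\operatorname{err}(\Phi,f)=\min_{w\in\mathbb R^d,\,b\in\mathbb R}\|w^\top\Phi+b-f\|^2,
\qquad
\operatorname{err}(\Phi;\mathcal F_\epsilon)=\sup_{f\in\mathcal F_\epsilon,\ \|f\|=1}\operatorname{err}(\Phi,f).
$$

Constants are orthogonal to $H$, so $\operatorname{err}(\Phi,f)=\operatorname{dist}(f,V)^2$ for every $f\in H$.

### 2.2 The Deficit of a Task

Suppose that $s_1>s_{d+1}$ and $s_{d+1}\le1-\epsilon\le s_1$. (When $s_1=s_{d+1}$, the error formula is undefined; see Appendix B.) Define

$$
\delta=\frac{s_1^2-(1-\epsilon)^2}{s_1^2-s_{d+1}^2}\in[0,1],
\qquad
a_i=\frac{s_1^2-s_i^2}{s_1^2-s_{d+1}^2},
\qquad
D(f)=\sum_i a_iu_i^2 .
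$$

We call the continuous quadratic form $D$ the **deficit**. Its weights satisfy

$$
0=a_1\le a_2\le\dots\le a_{d+1}=1\le a_i\qquad(i>d).
$$

For a unit $f\in H$, Cauchy–Schwarz gives

$$
\rho(f,P^+)^2=\|T^*f\|^2=\sum_i s_i^2u_i^2=s_1^2-(s_1^2-s_{d+1}^2)D(f).
$$

Thus, for such $f$,

$$
f\in\mathcal F_\epsilon\iff D(f)\le\delta,
\qquad
\rho(f,P^+)=1-\epsilon\iff D(f)=\delta. \tag{1}
$$

The hypothesis of [ZYT+25, Theorem 16] is $1-s_1\le\epsilon\le1-\sqrt{(s_1^2+s_2^2)/2}$. In this notation it reads

$$
0\le\delta\le a_2/2, \tag{2}
$$

and in particular it implies $\delta\le1/2$.

### 2.3 Example: Three Noisy Bits

Let $X$ be uniform on $\{-1,1\}^3$. Let $A_j=X_jZ_j$, where $Z_1,Z_2,Z_3$ are random signs, independent of each other and of $X$, with means $\sqrt{0.5},\sqrt{0.4},\sqrt{0.3}$. Then $A$ is uniform, and for every $S\subset\{1,2,3\}$,

$$
\mathbb E\Big[\prod_{j\in S}A_j\,\Big|\,X=x\Big]=\prod_{j\in S}\mathbb E[Z_j]\prod_{j\in S}x_j .
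$$

So the singular functions are the monomials:

| $i$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $\mu_i$ | $x_1$ | $x_2$ | $x_3$ | $x_1x_2$ | $x_1x_3$ | $x_2x_3$ | $x_1x_2x_3$ |
| $s_i^2$ | 0.5 | 0.4 | 0.3 | 0.2 | 0.15 | 0.12 | 0.06 |

## 3 Optimality of the Contexture

### 3.1 The Minimax Error

The following theorem contains claims (a), (b) and (c). Both of its parts apply whenever (2) holds.

**Theorem 4.** *Suppose $s_1>s_{d+1}$ and $s_{d+1}\le1-\epsilon\le s_1$. Let $\Phi$ be any $d$-dimensional encoder.*

*(i) We have*

$$
\operatorname{err}(\Phi;\mathcal F_\epsilon)\ \ge\ \delta=\frac{s_1^2-(1-\epsilon)^2}{s_1^2-s_{d+1}^2},
$$

*with equality if $\Phi$ learns the contexture.*

*(ii) If $\delta\le1/2$, then some unit $f\in H$ has $\rho(f,P^+)=1-\epsilon$ and $\operatorname{err}(\Phi,f)\ge\delta$.*

*Proof.* **Upper bound.** If $\Phi$ learns the contexture, then every unit $f\in\mathcal F_\epsilon$ has $\operatorname{err}(\Phi,f)=\sum_{i>d}u_i^2\le D(f)\le\delta$.

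**Lower bound.** Since $\dim V\le d$, some unit $g\in\operatorname{span}\{\mu_1,\dots,\mu_{d+1}\}$ is orthogonal to $V$. It satisfies $0\le D(g)\le1$. Choose the signs of the $\mu_j$ so that $\langle g,\mu_j\rangle\ge0$. For $j\in\{1,d+1\}$, set

$$
f_j=\sqrt\delta\,g+t_j\mu_j, \tag{3}
$$

where $t_j\ge0$ makes $\|f_j\|=1$. Such a $t_j$ exists because $\sqrt\delta\le1$. Both functions lie in the spherical cap

$$
C=\{f\in H:\|f\|=1,\ \langle f,g\rangle\ge\sqrt\delta\}.
$$

Since $g\perp V$, every $f\in C$ has $\operatorname{err}(\Phi,f)\ge\langle f,g\rangle^2\ge\delta$. Since $a_1=0$, we have $D(f_1)=\delta D(g)\le\delta$. So $f_1\in\mathcal F_\epsilon$, which proves (i).

**Exact compatibility.** Since $a_{d+1}=1$, the form $\|f\|^2-D(f)$ does not depend on $u_{d+1}$. Hence $1-D(f_{d+1})=\delta(1-D(g))\le\delta$. For $\delta\le1/2$, this gives $D(f_1)\le\delta\le D(f_{d+1})$. The cap $C$ is connected, so $D(f)=\delta$ for some $f\in C$. By (1), this proves (ii). ∎

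### 3.2 The Set of Optimal Encoders

The upper bound used only the inequality $\operatorname{err}(\Phi,f)\le D(f)$. Can an encoder satisfy this inequality without learning the contexture?

**A counterexample to claim (d).** Take the context of Section 2.3, with $d=2$ and $(1-\epsilon)^2=0.46$. Then $(a_1,a_2,a_3,a_4)=(0,\frac12,1,\frac32)$ and $\delta=\frac15$, so (2) holds strictly. The encoder

$$
\Phi(x)=\big[\,x_1,\ x_2+\tfrac13x_1x_2\,\big]
$$

is centered and has rank two. Its span is not $\operatorname{span}\{x_1,x_2\}$, so it does not learn the contexture. For any $f\in H$, the predictor $u_1\phi_1+u_2\phi_2$ shows that

$$
\operatorname{err}(\Phi,f)\le\big(u_4-\tfrac13u_2\big)^2+u_3^2+u_5^2+u_6^2+u_7^2\le D(f).
$$

The second inequality holds because

$$
\tfrac12u_2^2+\tfrac32u_4^2-\big(u_4-\tfrac13u_2\big)^2=\tfrac12\big(u_4+\tfrac23u_2\big)^2+\tfrac16u_2^2\ge0 .
$$

Thus $\operatorname{err}(\Phi;\mathcal F_\epsilon)\le\delta$, and $\Phi$ is optimal by Theorem 4.

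*Remark.* The argument for (d) in [ZYT+25] passes from $\mu_{d+1}\perp V$ to $V=\operatorname{span}\{\mu_1,\dots,\mu_d\}$. The encoder above has the first property but not the second.

The inequality $\operatorname{err}(\Phi,f)\le D(f)$ turns out to be the exact condition for optimality. The next two results cover all of (2) except the endpoint $\delta=0$, which is settled in Appendix B.

**Theorem 5.** *Suppose $0<\delta<a_2$. Then $\Phi$ minimizes $\operatorname{err}(\Phi;\mathcal F_\epsilon)$ if and only if*

$$
\operatorname{err}(\Phi,f)\le D(f)\quad\text{for all } f\in H. \tag{4}
$$

*Proof.* **Sufficiency** follows from (1) and Theorem 4(i).

**Necessity.** Let $Q$ be the orthogonal projection of $H$ onto $V^\perp$, so that $\operatorname{err}(\Phi,f)=\|Qf\|^2$. If $\Phi$ is optimal, then the compatible task $f_1$ of (3) satisfies

$$
\|Qf_1\|\le\sqrt\delta\le\langle f_1,g\rangle=\langle Qf_1,g\rangle .
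$$

Equality in Cauchy–Schwarz forces $Qf_1=\sqrt\delta\,g$, that is, $t_1Q\mu_1=0$. Since $\delta<1$, we have $t_1>0$, so $Q\mu_1=0$. Hence neither side of (4) changes under a shift along $\mu_1$.

It therefore suffices to check (4) for nonzero $f\perp\mu_1$. For such $f$ we have $D(f)\ge a_2\|f\|^2>0$, so we may rescale to $D(f)=\delta$. Then $\|f\|^2\le\delta/a_2<1$. Shifting $f$ along $\mu_1$ to unit norm gives a compatible task with the same error. Thus $\operatorname{err}(\Phi,f)\le\delta=D(f)$. ∎

**Corollary 6** (Proof in Appendix A). *Suppose $0<\delta<a_2$. All minimizers learn the contexture if and only if either $d=1$, or $s_d>s_{d+1}=s_i$ for all $i>d$.*

When $H$ is infinite-dimensional, the singular values tend to zero. The second alternative then says that $TT^*$ has rank exactly $d$ on $H$. So for $d\ge2$, uniqueness is the exception.

## 4 Conclusion

A shift along $\mu_1$ changes the norm of a task without changing its deficit. This fact gives both the minimax error and the description of all optimal encoders. The matching shift along $\mu_{d+1}$ gives a hard task of prescribed compatibility.

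Learning the contexture is therefore optimal, but the worst-case error usually does not single it out. This does not bear on the results of [ZYT+25] about the minimizers of training objectives, which are different optimization problems. Our analysis is limited to the population error of linear probes under the squared loss. It leaves open whether finite-sample error favors the top singular functions over the other optimal encoders.

## References

[FMSS21] M. S. Floater, C. Manni, E. Sande and H. Speleers. Best low-rank approximations and Kolmogorov $n$-widths. *SIAM J. Matrix Anal. Appl.* 42, 2021. arXiv:2007.13196.

[JHM23] D. D. Johnson, A. El Hanchi and C. J. Maddison. Contrastive learning can find an optimal basis for approximately view-invariant functions. *ICLR*, 2023. arXiv:2210.01883.

[Kar76] L. A. Karlovitz. Remarks on variational characterizations of eigenvalues and $n$-width problems. *J. Math. Anal. Appl.* 53, 1976.

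[Kol36] A. Kolmogoroff. Über die beste Annäherung von Funktionen einer gegebenen Funktionenklasse. *Ann. of Math.* 37, 1936.

[LP62] H. J. Landau and H. O. Pollak. Prolate spheroidal wave functions, Fourier analysis and uncertainty III: The dimension of the space of essentially time- and band-limited signals. *Bell System Tech. J.* 41, 1962.

[Mel77] A. A. Melkman. $n$-Widths and optimal interpolation of time- and band-limited functions. In *Optimal Estimation in Approximation Theory*, 55–68, 1977.

[Zha25] R. Zhai. *Contextures: The Mechanism of Representation Learning*. PhD thesis, Carnegie Mellon University, 2025. arXiv:2504.19792.

[ZLR+24] R. Zhai, B. Liu, A. Risteski, Z. Kolter and P. Ravikumar. Understanding augmentation-based self-supervised representation learning via RKHS approximation and regression. *ICLR*, 2024. arXiv:2306.00788.

[ZYT+25] R. Zhai, K. Yang, C.-P. Tsai, B. Varıcı, Z. Kolter and P. Ravikumar. Contextures: Representations from contexts. 2025. arXiv:2505.01557.

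## Appendix A: Proof of Corollary 6

**Corollary 6.** *Suppose $0<\delta<a_2$. All minimizers learn the contexture if and only if either $d=1$, or $s_d>s_{d+1}=s_i$ for all $i>d$.*

*Proof.* By Theorem 5, the minimizers are the encoders that satisfy (4).

**Sufficiency.** Taking $f=\mu_1$ in (4) gives $\mu_1\in V$, which settles $d=1$. In the second case, $a_i<1$ for $i\le d$ and $a_i=1$ for $i>d$. If $f\perp V$, then (4) reads $\sum_i u_i^2\le\sum_i a_iu_i^2$, which forces $u_1=\dots=u_d=0$. So $V$ contains $\mu_1,\dots,\mu_d$. Since $\dim V\le d$, it equals their span.

**Necessity.** Suppose neither alternative holds. Then $d\ge2$, so $a_d\ge a_2>0$.

If $s_d=s_{d+1}$, then $a_d=1$, and $[\mu_1,\dots,\mu_{d-1},0]$ satisfies (4). Its span has dimension $d-1$, so it does not learn the contexture.

Otherwise, $a_m>1$ for some $m>d+1$. Choose $\tau>0$ with $1/a_m+\tau^2/a_d\le1$, and let

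$$
\Phi=[\mu_1,\dots,\mu_{d-1},\ \mu_d+\tau\mu_m].
$$

By Cauchy–Schwarz,

$$
(u_m-\tau u_d)^2\le\Big(\frac1{a_m}+\frac{\tau^2}{a_d}\Big)\big(a_mu_m^2+a_du_d^2\big)\le a_mu_m^2+a_du_d^2 .
$$

The predictor $\sum_{i\le d}u_i\phi_i$ then gives

$$
\operatorname{err}(\Phi,f)\le(u_m-\tau u_d)^2+\sum_{i>d,\ i\ne m}u_i^2\le D(f),
$$

so $\Phi$ is a minimizer. Since $s_m<s_d$, every choice of top-$d$ singular functions is orthogonal to $\mu_m$. But $\phi_d$ is not, so $\Phi$ does not learn the contexture. ∎

## Appendix B: Boundary Cases

**The endpoint $\delta=0$.** By (1), the compatible tasks are the nonzero elements of the eigenspace $E$ of $s_1^2$ in $H$. This space has dimension at most $d$. The minimizers are exactly the encoders with $E\subset V$. They all learn the contexture if and only if $\dim E=d$.

**The case $s_1=s_{d+1}$.** Here the hypothesis of [ZYT+25] forces $1-\epsilon=s_1$, and the error formula reads $0/0$. Any unit $g\in\operatorname{span}\{\mu_1,\dots,\mu_{d+1}\}$ orthogonal to $V$ is itself compatible. So every encoder has worst-case error $1$, and every encoder is a minimizer.

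**The range of claim (c).** In [ZYT+25], this claim is worded for any $\epsilon>0$, while its proof uses (2) and a task of unit norm. Theorem 4(ii) contains that version. For unit tasks, the remaining levels behave as follows.

- If $1-\epsilon>s_1$ or $\epsilon>1$, the claim fails, because no task has compatibility $1-\epsilon$.
- If $0\le1-\epsilon<s_{d+1}$, the claim fails, because the stated bound exceeds $1$.
- If $1/2<\delta\le1$, the claim can fail in low dimension. Take $\dim H=2$, $d=1$ and $\phi_1=\mu_2$. Every unit task with $D(f)=\delta$ has error $1-\delta<\delta$.
- If $1/2<\delta\le1$ and $\dim H\ge2d+1$, the claim holds. The span of $d+1$ basis functions with indices greater than $d$ contains a unit $g'\perp V$. It has $D(g')\ge1\ge\delta$, and we may assume $\langle g,g'\rangle\ge0$. Join $f_1$ to $g$ within $C$, and join $g$ to $g'$ within the unit sphere of $V^\perp$. The error is at least $\delta$ along this path, and $D$ takes the value $\delta$ on it.
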